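# Forbidding a Planar Signed Minor Does Not Make the Lasserre Hierarchy Tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary pairwise graphical models, forbidding any planar minor makes a fixed level of the Sherali–Adams hierarchy tight for MAP inference. Weller (2016) showed that forbidding odd-$K_4$ as a *signed* minor does so too. We prove that this does not extend to all planar signed minors, even for the stronger Lasserre (sum-of-squares) hierarchy. We construct planar models on $N$ variables, with all repulsive edges on a constant number of faces, for which both hierarchies first become tight at level $\Theta(\log N)$. The models lie in a signed-minor-closed class on which MAP inference has a tight LP of polynomial size. Hence, once signs are observed, the hierarchies can be superpolynomially weaker than linear programming on a minor-closed class. The same separation holds for stable set polytopes.

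## 1 INTRODUCTION

Finding a most likely configuration of a discrete graphical model, or *MAP inference*, is NP-hard. The standard remedy is a convex relaxation, such as a level of the LP hierarchy of Sherali and Adams (1990) or of the stronger semidefinite hierarchy of Lasserre (2001). A fixed level has polynomial size, so one would like to know on which classes of models a fixed level is *tight*.

For the two classical kinds of restriction, the hierarchies miss nothing. If only the finite-valued potential functions are restricted, then either the basic LP is tight or the problem is NP-hard (Thapper and Živný, 2016). If only the graph is restricted, to a minor-closed class, everything depends on whether a planar graph is forbidden. If one is, then treewidth is bounded (Robertson and Seymour, 1986) and a fixed level is tight (Wainwright and Jordan, 2004). If none is, then no LP of polynomial size is tight (Aboulker et al., 2019).

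Weller (2016) studied *hybrid* restrictions, which prescribe both the graph and whether each edge is attractive or repulsive. He showed that tightness at any Sherali–Adams level is preserved under signed minors, and that levels 2 and 3 are characterized by forbidding odd-$K_3$ and odd-$K_4$ respectively. These are the odd versions of the treewidth obstructions, and he asked how the pattern continues at higher levels.

The natural guess is that forbidding any planar signed minor makes some fixed level tight. It agrees with the conjecture of Fiorini, Kober and McFarland (2026) that forbidding a planar odd minor makes maximum weight stable set tractable. We show that the guess is false, and that it fails on a class which linear programming solves exactly.

### 1.1 MAIN RESULTS

Let $\mathcal B_k$ be the class of signed plane graphs that become balanced when the vertices of $k$ faces are deleted. It is closed under signed minors and forbids a planar signed graph; see §2.

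Our main result is Theorem 9. For every fixed $k\ge121$, it gives models on $N$ variables, with graphs in $\mathcal B_k$, whose minimum energy is 1 but whose Lasserre bound is $o(1)$ up to level $\Omega(\sqrt k\log N/\log k)$. For the same models, Sherali–Adams is tight at level $O(k\log N)$.

In contrast, Theorem 2 gives each graph in $\mathcal B_k$ one LP of size $N^{O(k)}$ that is tight for all potentials respecting its signs. Corollary 11 transfers the separation to stable sets.

| Graphs | Fixed level tight? | Tight LP of polynomial size? |
|---|---|---|
| No $H$ minor, for a fixed planar $H$ | Yes | Yes |
| No odd-$K_3$ signed minor | Yes, level 2 | Yes |
| No odd-$K_4$ signed minor | Yes, level 3 | Yes |
| $\mathcal B_k$, for fixed $k\ge121$ | **No, even for Lasserre** (Theorem 9) | Yes (Theorem 2) |

Table 1: Tightness for all potentials that respect the graph and its signs.

### 1.2 APPROACH AND RELATED WORK

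We begin with a parity problem of constant size that is hard for low-degree sums of squares (Tseitin, 1968; Grigoriev, 2001; Schoenebeck, 2008). Each of its variables is paired with an irrelevant *pointer* taking $n$ values, and the pair is stored in unary. A planar gadget, attractive except along its boundary, stores and exports this value at polynomial cost in energy.

A certificate must work for all values of the pointers, which forces it to have many large discrete derivatives. But a sum of squares that equals the energy is bounded by the energy on *every* configuration, including those that encode nothing. We show that these two requirements are incompatible below logarithmic degree.

Unary encodings are standard for multi-label models (Ishikawa, 2003), and composition with pointers is familiar from lifting theorems (Raz and McKenzie, 1999). Our analytic step, Theorem 6, is closest to the degree lower bounds for ordered search of Buhrman and de Wolf (1999) and Bun and Voronova (2023). It uses a different argument, which also sharpens their bounds.

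Theorem 2 is a supporting result assembled from known techniques. These are integer relaxations and dual walks with homology constraints (Conforti et al., 2020), dynamic programming over intervals of faces (Erickson et al., 1987), and the conversion of dynamic programs to LPs (Martin et al., 1990).

Rowland et al. (2017) showed that treewidth does not determine the exact Sherali–Adams level for unsigned graphs. Choi et al. (2025) and Fiorini et al. (2026) gave combinatorial algorithms for several classes that forbid a planar odd minor. For approximating constraint satisfaction problems on unrestricted graphs, constant levels are as strong as all LPs or SDPs of polynomial size (Chan et al., 2016; Lee et al., 2015). Our results rule out an analogous principle for exact inference on signed-minor-closed classes.

## 2 SIGNED GRAPHS AND FACES

In a *signed graph*, each edge is *attractive* or *repulsive*. *Flipping* a vertex reverses the signs of its incident edges. A signed graph is *balanced* if flips can make all its edges attractive. A *signed minor* is obtained by flips, deletions and contractions of attractive edges. For a graph $H$, *odd-$H$* is $H$ with every edge repulsive.

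A signed graph is in $\mathcal B_k$ if it has a plane drawing with at most $k$ *marked* faces, such that deleting every vertex on a marked face leaves a balanced graph.

**Lemma 1.** *$\mathcal B_k$ is closed under signed minors, and there is a planar graph $H_k$ with odd-$H_k\notin\mathcal B_k$.*

*Proof.* Under the minor operations, a vertex on a marked face stays on a marked face or disappears. What remains off the marked faces is therefore a signed minor of a balanced graph, and is balanced.

Let $H_k$ be a planar triangulation with $3k+1$ disjoint triangles. In any drawing, $k$ faces contain at most $3k$ vertices, so a repulsive triangle survives their deletion. □

## 3 GRAPHICAL MODELS AND RELAXATIONS

For a signed graph $G=(V,E)$ with $N=|V|$, MAP inference minimizes an *energy*

$$\Phi(x)=\theta_0+\sum_{v\in V}\theta_vx_v+\sum_{vw\in E}W_{vw}\,\mathbb 1[x_v\ne x_w],\qquad x\in\{0,1\}^V. \tag{1}$$

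The energy is *valid* if $W_{vw}\ge0$ on attractive edges and $W_{vw}\le0$ on repulsive edges. Singleton terms are unrestricted. Thus the penalty $x_v(1-x_w)$ is attractive, while $x_vx_w$ and $(1-x_v)(1-x_w)$ are repulsive.

A function on a product of finite sets, possibly vector-valued, has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Norms are Euclidean.

Level $r\ge2$ of Sherali–Adams, called LP+$\mathcal L_r$ by Weller, optimizes over consistent distributions on all clusters of at most $r$ variables. By duality, its value $\mathrm{SA}_r(\Phi)$ is the largest $\lambda$ for which $\Phi-\lambda$ is a sum of nonnegative functions of at most $r$ variables each. The value of level $r$ of Lasserre is

$$\mathrm{Las}_r(\Phi)=\sup\{\lambda:\ \Phi-\lambda=\|q\|^2\text{ on }\{0,1\}^V\text{ for some vector-valued }q\text{ of degree}\le r\}.$$

Taking square roots of the nonnegative functions shows that $\mathrm{SA}_r(\Phi)\le\mathrm{Las}_r(\Phi)\le\min\Phi$. A level is *tight* if its value is $\min\Phi$.

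A *tight LP for $G$* is a polytope $P$ with affine functions $\mu_v,\mu_{vw}$, all depending only on $G$, such that for every valid energy

$$\min_P\Big(\theta_0+\sum\theta_v\mu_v+\sum W_{vw}\mu_{vw}\Big)=\min\Phi .$$

Its *size* is its number of variables and constraints.

## 4 A SMALL TIGHT LP

This section is independent of the lower bound in §5–6.

**Theorem 2.** *For fixed $k\ge1$, every $G\in\mathcal B_k$ has a tight LP of size $N^{O(k)}$.*

### 4.1 A NORMAL FORM

A tight LP for a signed graph yields one for each signed minor. Deleted edges receive weight zero, and a flip is an affine substitution. To contract an attractive edge $vw$, impose $\mu_{vw}=0$. Since $\mu_{vw}$ has minimum zero on $P$, this is equivalent to giving $vw$ a sufficiently large weight.

We may therefore enlarge $G$. Connect its components by bridges, and flip so that all edges away from the marked vertices are attractive. Assign each marked vertex to one of its marked faces. Inside each face that has vertices assigned to it, draw a new cycle of attractive edges through these vertices and some new ones. Mark its interior in place of the old face.

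Next stretch each cycle vertex into an attractive path along its cycle, so that it meets at most one non-cycle edge. Subdivide any non-cycle edge joining two cycle vertices, keeping its sign on one half and making the other half attractive. Finally, flip each cycle vertex whose non-cycle edge is repulsive.

The original graph is a signed minor of the result, which has $O(N)$ vertices. So assume that $G$ is connected, and that its marked faces are bounded by disjoint cycles $C_1,\dots,C_k$ containing all repulsive edges. Let $X$ be the set of cycle vertices. Call the non-cycle edges *inner*.

### 4.2 INTEGER HEIGHTS

Call a pair $(h,y)\in\mathbb Z^V\times\mathbb Z^E$ *admissible* if $h$ is $\{0,1\}$-valued on $X$, and $y_{vw}\ge|h_v-h_w|$ on every edge, with equality on cycle edges. Every configuration $x$ gives such a pair, with $h=x$ and equality everywhere.

**Lemma 3.** *Let $\mathcal S$ be a finite set of admissible pairs that includes those of all configurations. Then $\mathrm{conv}(\mathcal S)\cap\{0\le h\le1\}$, with $\mu_v=h_v$ and $\mu_{vw}=y_{vw}$, is a tight LP.*

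*Proof.* Fix a valid energy. The LP value is at most $\min\Phi$, so we prove the reverse inequality.

Choose $f_{vw}=-f_{wv}\in[-W_{vw},W_{vw}]$ on the inner edges to minimize $\sum_v u_v^2$, where $u_v=\theta_v-\sum_wf_{vw}$ for $v\notin X$, and $u_v=0$ for $v\in X$. By optimality, $f_{vw}=W_{vw}$ whenever $u_v>u_w$.

The objective at an admissible pair is at least $\sum_vu_vh_v+\Phi'(h)$, with equality for configurations. Here $\Phi'(h)$ is a function of $h|_X$ plus

$$\sum_{vw\text{ inner}}\big(W_{vw}|h_v-h_w|+f_{vw}(h_v-h_w)\big). \tag{2}$$

Every term of (2) is nonnegative, and none increases when $h$ is truncated to $[0,1]$. After truncating, reset $h_v$ to 0 where $u_v>0$ and to 1 where $u_v<0$. By the optimality condition, every term involving one of these vertices becomes zero.

Put $u^-=\sum_v\min(u_v,0)$. The resulting configuration $x$ satisfies $\Phi(x)\le u^-+\Phi'(h)$, so $\Phi'(h)\ge\min\Phi-u^-$. A convex combination whose mean height $\bar h$ lies in $[0,1]^V$ has $\sum_vu_v\bar h_v\ge u^-$. Its objective is therefore at least $\min\Phi$. □

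### 4.3 GENERATING THE HEIGHTS

A *wall* is a directed walk in the planar dual. A *closed* wall is a closed walk crossing only inner edges. An *open* wall leaves a marked face across a cycle edge, crosses zero or more inner edges, and enters a marked face across another cycle edge.

Consider an assignment $z\in\{0,1\}^X$ and a collection of walls. Suppose that each cycle edge with unequal ends is crossed exactly once, with its 1-end on the left, and that no other cycle edge is crossed. Let $y_{vw}$ count the crossings of $vw$. Let $\gamma_{vw}$ count those with $v$ on the left minus those with $w$ on the left.

The sum of $\gamma$ around each face is zero, so $\gamma_{vw}=h_v-h_w$ for an integer vector $h$. Moreover, $h-z$ is constant on each cycle. Fix vertices $v_j\in C_j$ and paths from $v_1$ to each $v_j$, and normalize $h_{v_1}=z_{v_1}$. The sums of $\gamma$ along these paths form the *flux*, which is additive over walls. If

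$$\text{flux}=(z_{v_1}-z_{v_j})_{j\le k}, \tag{3}$$

then $h|_X=z$ and $(h,y)$ is admissible.

Every configuration arises in this way from disjoint, non-crossing walls. Indeed, its cut edges alternately enter and leave each unmarked face, and we join them in consecutive pairs.

For a set $F$ of cycle edges, the *frontier* consists of the vertices meeting exactly one edge of $F$, together with those $v_j$ that meet $F$. The *items* of a configuration are its uncut cycle edges and its open walls. Each item owns one or two cycle edges.

We claim that the items can be merged along a binary tree so that the edges owned by any subtree have a frontier of size at most $\kappa=O(k)$. For each $v\in X$, join the items owning the two cycle edges at $v$. Since the walls do not cross, this gives a planar multigraph of maximum degree at most 4. Add a node in each marked face, adjacent to the items on that face. The graph stays planar, and each component has radius $O(k)$. Its treewidth is therefore $O(k)$ (Robertson and Seymour, 1984).

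Attach each item as a leaf to a bag containing it, and make the tree decomposition binary. An edge leaving the items of a subtree has an end in the bag at the root of that subtree. There are thus $O(k)$ such edges, which proves the claim.

*Proof of Theorem 2.* Define an acyclic grammar. Each symbol other than the start symbol records a flux in $\{-|E|,\dots,|E|\}^k$, and fluxes add in every rule.

- A *walk symbol* records two unmarked faces and a length at most $|E|$. It expands to an empty walk, or to a shorter walk and one crossing of an inner edge.
- A *loop symbol* records a total length at most $|E|$. It expands to nothing, or to a nonempty closed walk and a shorter loop symbol.
- A *part symbol* records a nonempty set $F$ with frontier of size at most $\kappa$, and values on that frontier. It expands to one uncut edge with a value for its ends, or to two compatibly valued cut edges and a walk completing an open wall, or to two parts that partition $F$. All values assigned to the same vertex within a rule must agree.
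- The start symbol expands to a part containing all cycle edges and a loop symbol, subject to (3).

A set $F$ is determined by the vertices meeting it exactly once and by one bit per cycle. So there are $N^{O(k)}$ rules. A cycle vertex stays on the frontier until its two edges are merged, so each derivation assigns it one value. Each derivation therefore gives an admissible pair, which is a linear function of the numbers of times the rules are used. By the claim, every configuration has a derivation.

Give each rule a nonnegative variable. Require the start rules to have total weight 1, and each other symbol to be expanded with the same total weight as it is produced. Given a feasible point, expand each symbol at random in proportion to its rule weights. By acyclicity, the expected rule counts equal that point. The feasible set is thus the convex hull of the rule counts of derivations. Now add $0\le h\le1$ and apply Lemma 3. □

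## 5 HIDING VARIABLES BEHIND POINTERS

Let $A$ be a finite set, let $K\ge1$, and let $n=2^R$. Put $\Lambda=A\cup\{<,>\}$. For *pointers* $p\in\{0,\dots,n-1\}^K$ and *hidden values* $\varepsilon\in A^K$, define $Y(p,\varepsilon)\in\Lambda^{K\times n}$ by

$$Y(p,\varepsilon)_{\nu,j}=\begin{cases}< & \text{if }p_\nu<j,\\ \varepsilon_\nu&\text{if }p_\nu=j,\\ > &\text{if }p_\nu>j.\end{cases}$$

We show that if a function of small degree is bounded on all of $\Lambda^{K\times n}$, then for most $p$ it has almost no high-order dependence on $\varepsilon$.

### 5.1 ONE DISTRIBUTION FOR ALL POINTERS

**Lemma 4.** *Let $Z_1,\dots,Z_M$ be independent and finite-valued, with $\Pr[Z_j=z_j]\ge\pi>0$ for each $j$. If $Q$ has degree at most $d$, then*

$$\|Q(z)\|^2\le\Big(\sum_{i\le d}\binom Mi\pi^{-i}\Big)\,\mathbb E\|Q(Z)\|^2 .$$

*Proof.* The variables $\psi_j=\mathbb 1[Z_j=z_j]/\Pr[Z_j=z_j]-1$ are independent, with mean zero and variance at most $1/\pi$. Put $\Delta=\sum_{|S|\le d}\prod_{j\in S}\psi_j$. If $f$ depends only on a set $T$ of at most $d$ coordinates, then

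$$\mathbb E[f\Delta]=\mathbb E\Big[f\prod_{j\in T}(1+\psi_j)\Big]=f(z).$$

Hence $Q(z)=\mathbb E[Q\Delta]$. The summands of $\Delta$ are orthogonal, so Cauchy–Schwarz gives the bound. □

Set $\eta=1/(10K)$, and define a random array $\mathbf Y$ as follows. For each row, take a complete binary tree of depth $R$, whose leaves in order are the entries of that row. Independently label every non-root node $<$ with probability $\eta/2$, label it $>$ with probability $\eta/2$, and otherwise leave it blank. An entry takes the first label on the path to it from the root. If the whole path is blank, the entry is *open* and takes an independent uniform value in $A$.

**Lemma 5.** *If $Q$ has degree at most $d$ on $\Lambda^{K\times n}$, then for all $p$ and $\varepsilon$,*

$$\|Q(Y(p,\varepsilon))\|^2\le|A|^K(10K)^{2d}\,n^{1/2}\;\mathbb E\|Q(\mathbf Y)\|^2 .$$

*Proof.* Let $\mathcal O$ be the event that, for every $\nu$, entry $(\nu,p_\nu)$ is open and equals $\varepsilon_\nu$. Then $\Pr[\mathcal O]=(1-\eta)^{KR}|A|^{-K}$.

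The other entries split into $KR$ blocks, one under each sibling of a node on the $K$ blank paths. Given $\mathcal O$, these blocks are independent. Each agrees with $Y(p,\varepsilon)$ with probability at least $\eta/2$, because it suffices that its top node has the correct label. As a function of the blocks, $Q$ still has degree at most $d$. Also,

$$\sum_{i\le d}\binom{KR}{i}(2/\eta)^i\le\eta^{-2d}(1+2\eta)^{KR}.$$

Lemma 4, applied conditionally on $\mathcal O$, now gives

$$\|Q(Y(p,\varepsilon))\|^2\le|A|^K\eta^{-2d}\Big(\frac{1+2\eta}{1-\eta}\Big)^{KR}\mathbb E\|Q(\mathbf Y)\|^2 .$$

Finally, $\big((1+2\eta)/(1-\eta)\big)^K\le\frac{10}{9}e^{1/5}<\sqrt2$. □

### 5.2 LOSS OF HIGH-ORDER TERMS

Recall the orthogonal decomposition $F=\sum_SF_S$ of a function of independent uniform variables (Efron and Stein, 1981). The component $F_S$ depends only on the coordinates in $S$, and has mean zero in each of them. It vanishes if $|S|$ exceeds the degree of $F$. Write $F^{\ge D}=\sum_{|S|\ge D}F_S$ and $F^{<D}=F-F^{\ge D}$.

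**Theorem 6.** *Let $Q$ have degree at most $d$, with $\|Q\|^2\le B$ on all of $\Lambda^{K\times n}$. Put $F_p(\varepsilon)=Q(Y(p,\varepsilon))$. Then, for $1\le D\le K$ and uniform $p$ and $\varepsilon$,*

$$\mathbb E_{p,\varepsilon}\|F_p^{\ge D}(\varepsilon)\|^2\le|A|^K(200K^2)^d\,B\,n^{1/2-D}.$$

*Proof.* For an entry $e$, define an operator $L_e$ as follows. If $Y_e\notin A$, let $L_eQ(Y)=0$. Otherwise, let $L_eQ(Y)$ be $Q(Y)$ minus its average over all replacements of $Y_e$ by elements of $A$. These operators commute. They do not increase degree, since $L_e$ annihilates every function that does not depend on entry $e$. Write $L_T=\prod_{e\in T}L_e$.

Condition on the node labels that define $\mathbf Y$, and decompose $Q=\sum_SQ_S$ in the open entries. Then $L_TQ=\sum_{S\supseteq T}Q_S$, and each nonzero component occurs for at most $2^d$ sets $T$. Orthogonality, followed by averaging over the labels, gives

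$$\sum_{|T|=D}\mathbb E\|L_TQ(\mathbf Y)\|^2\le2^dB. \tag{4}$$

For a set $U$ of $D$ rows, let $T(p,U)=\{(\nu,p_\nu):\nu\in U\}$. Then

$$L_{T(p,U)}Q(Y(p,\varepsilon))=\sum_{S\supseteq U}(F_p)_S(\varepsilon).$$

By orthogonality, and Lemma 5 applied to $L_{T(p,U)}Q$,

$$\mathbb E_\varepsilon\|F_p^{\ge D}\|^2\le|A|^K(10K)^{2d}n^{1/2}\sum_{|U|=D}\mathbb E\|L_{T(p,U)}Q(\mathbf Y)\|^2 .$$

Now average over $p$. The distribution of $\mathbf Y$ does not depend on $p$. A given set $T$ can equal $T(p,U)$ for at most one $U$, and then does so with probability $n^{-D}$. The result follows from (4). □

**Remark.** Take $K=D=1$ and $|A|=2$. Each bit of a sorted binary list with its step at position $2p+\varepsilon$ is a function of one entry of $Y(p,\varepsilon)$. So a polynomial that lies in $[0,1]$ on all binary lists, and approximates the parity of the bits of the step position to within $1/3$, has degree $\Omega(\log n)$. This matches binary search, and improves the bound $\Omega(\log n/(\log\log n)^2)$ of Bun and Voronova (2023).

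## 6 THE HARD MODELS

### 6.1 TRIANGLES AND REGISTERS

We first store a *label* $c\in\mathbb Z_m$, where $m\ge3$. Let $w=(w_1,\dots,w_s)$ be a word of distinct labels. It is *full* if $s=m$ and *partial* if $s=m-1$.

The *triangle* $T$ on $w$ has a variable $a_I$ for every nonempty interval $I\subseteq[1,s]$, and a *base path* $\ell_1,\rho_1,\dots,\ell_s,\rho_s$. Write $b_i=a_{[i,i]}$. The *apex* is $a_{[1,s]}$. The *left side* consists of the $s$ prefix variables, and the *right side* of the $s$ suffix variables. The *rules* are

$$a_{[i,j]}\ge a_{[i+1,j]},\qquad a_{[i,j]}\ge a_{[i,j-1]},\qquad \ell_i\ge b_i,\qquad\rho_i\ge b_i, \tag{5}$$

$$\ell_i+\rho_i\ge1,\qquad\rho_i+\ell_{i+1}\le1. \tag{6}$$

Let $\Psi$ count the violated rules, and define

$$\Phi_T=(2m^2+1)\Psi+\sum_{I}\Big(a_I-\sum_{i\in I}b_i\Big)+\mathbb 1[s=m]\,(1-a_{[1,s]}), \tag{7}$$

where $I$ runs over the $s$ prefixes and the $s$ suffixes. This energy is $O(m^4)$ on every configuration. The rules (5) give attractive edges, and the rules (6) give repulsive edges.

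Draw $a_{[i,j]}$ at $((i+j)/2,\,j-i)$, $\ell_i$ at $(i-\frac14,-1)$, and $\rho_i$ at $(i+\frac14,-1)$. This is a plane drawing in a disc, whose boundary runs through the two sides and the base path.

The *canonical state* of a label $c$ is

$$a_{[i,j]}=\mathbb 1[c\in\{w_i,\dots,w_j\}],\qquad\rho_i=\mathbb 1[c\in\{w_1,\dots,w_i\}],\qquad\ell_i=\mathbb 1[c\notin\{w_1,\dots,w_{i-1}\}].$$

In an arbitrary configuration, $T$ *claims* $w_i$ if $b_i=1$. A partial triangle claims its omitted label if its apex is 0.

For an interval $I$ on a side, let $I'=I\setminus\{j\}$ be the next smaller interval on that side, with $a_\emptyset=0$. A *fault* is any of the following:

- a violated rule;
- a side interval with $a_I=1$ and $a_{I'}=b_j=0$;
- a zero apex in a full triangle.

**Lemma 7.**

*(a) Every canonical state has $\Phi_T=0$.*

*(b) $\Phi_T$ minus the number of faults is a sum of nonnegative functions of at most six variables each.*

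*(c) In any configuration, $O(\log m)$ queries to variables find a fault or a claimed label.*

*(d) Given a claimed label $c$ and a side variable that differs from its canonical value for $c$, $O(\log m)$ queries find a fault.*

*Proof.* Part (a) is immediate. For (b), write $f\preceq g$ if $g-f$ is a sum of nonnegative functions of at most three variables each. Summing inequalities $x(1-z)\le x(1-y)+y(1-z)$ along a chain of rules (5) gives

$$b_i(1-a_I)\preceq\Psi\qquad(i\in I). \tag{8}$$

We also have

$$b_i\le\ell_i+\rho_i-1+b_i(1-\ell_i)+b_i(1-\rho_i)+(1-\ell_i)(1-\rho_i),\qquad\rho_i+\ell_{i+1}\le1+\rho_i\ell_{i+1}.$$

Summing these over all $i$, and using $\ell_1+\rho_s\le2$, gives

$$\sum_{i\in I}b_i\preceq\sum_{i=1}^sb_i\preceq1+\Psi. \tag{9}$$

Now fix a side interval $I$, and split into three cases according to $(a_I,a_{I'},b_j)$.

- If $a_I=0$, then (8) bounds the term for $I$ in (7) below by $-m\Psi$.
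- If $I$ is a fault, then (8) for $I'$ bounds it below by $1-m\Psi$.
- Otherwise $a_I=1$, and (9) bounds it below by $-\Psi$, hence by $-m\Psi$.

Multiply each derivation by the indicator of its case, which adds at most three variables. Summing over the cases and the $2s$ intervals uses at most $2m^2\Psi$. The remaining copy of $\Psi$ and the last term of (7) count the other faults. This proves (b).

For (c) and (d), start from any side variable equal to 1. Binary search down its side finds an interval with $a_I=1$ and $a_{I'}=0$. This gives either a fault, or an index $j$ in the starting interval with $b_j=1$. Applied to the apex, it proves (c), since a zero apex is itself a claim or a fault.

In (d), suppose first that the wrong variable is $a_I=0$. Then $c=w_i$ for some $i\in I$, and $b_i=1$. Binary search along a chain of rules from $b_i$ to $a_I$ finds a violated rule.

Suppose instead that it is $a_I=1$. We find a fault, or an index $j\in I$ with $b_j=1$, and then $w_j\ne c$. If $c$ is the omitted label, search a chain from $b_j$ to the zero apex. Otherwise we know two indices $i<i'$ with $b_i=b_{i'}=1$, and we search the chain

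$$b_i=1\Rightarrow\rho_i=1\Rightarrow\ell_{i+1}=0\Rightarrow\rho_{i+1}=1\Rightarrow\dots\Rightarrow\ell_{i'}=0\Rightarrow b_{i'}=0 .\qquad\square$$

We now join triangles so that the stored label can be read from outside. With arithmetic modulo $m$, let $S_t$ be the full triangle on $(t,t+1,\dots,t-1)$, and let $P_t$ be the partial triangle on $(t-1,t-2,\dots,t+1)$. A *register of length $L$* is the sequence

$$S_0,\ P_0,\ S_1,\ P_1,\ \dots,\ S_{L-1},\ P_{L-1}.$$

For $1\le j\le m-1$, identify the suffix variable of length $j$ in each triangle with the prefix variable of length $j$ in the next. The energy of the register is the sum of the energies of its triangles.

The identified variables represent the same set of labels. This set is $\{t-j,\dots,t-1\}$ between $S_t$ and $P_t$, and $\{t+1,\dots,t+j\}$ between $P_t$ and $S_{t+1}$. So every label has a canonical state on the whole register, and the variables shared by two consecutive triangles distinguish all $m$ labels.

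The apex of $P_t$ is called *port $t$*. Its canonical value is $\mathbb 1[c\not\equiv t \pmod m]$. Each identification glues two discs along a boundary path, so the register is drawn in a disc. The ports appear in order on one arc of its boundary, and all repulsive edges lie on a disjoint arc.

### 6.2 A PARITY PROBLEM OF CONSTANT SIZE

Fix $k\ge121$, and put

$$g=2\lfloor\sqrt k\rfloor\ge22,\qquad K=g^2,\qquad D=\lceil g/3\rceil\ge8,\qquad A=\mathbb F_2^3 .$$

Each node $\nu$ of the $g\times g$ grid assigns bits to its incident edges. The bits must have odd sum at one fixed corner, and even sum at every other node. The permitted assignments at a node form an affine space of dimension at most 3, which we parameterize by an affine surjection from $A$.

For $\varepsilon\in A^K$, an edge is a *conflict* if its two ends assign it different bits. Let $\Phi_0(\varepsilon)$ count the conflicts. Summing the parity conditions shows that $\Phi_0$ is always odd. Setting a single bit at the corner to 1 gives $\Phi_0=1$.

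The next lemma is the usual argument for parity constraints (Grigoriev, 2001; Schoenebeck, 2008).

**Lemma 8.** *There is a linear functional $\tilde{\mathbb E}$ on real functions on $A^K$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\Phi_0=0$, and $\tilde{\mathbb E}f^2\ge0$ for every $f$ of degree less than $D$.*

*Proof.* Suppose that edges $e$ and $e'$ share a node $\nu$. A fixed translation of $\varepsilon_\nu$ flips exactly the bits that $\nu$ assigns to $e$ and $e'$. It maps the assignments whose only conflict is $e$ bijectively to those whose only conflict is $e'$. So for every $e$ these assignments form a nonempty affine space. Let $\mathbb E_e$ denote the average over it.

Let $U$ be a set of fewer than $g$ nodes. The rows avoiding $U$, together with one column avoiding $U$, form a connected subgraph. Moving the conflict within this subgraph does not change $\varepsilon|_U$. Hence, if $f$ depends only on $U$, then $\mathbb E_ef$ is the same for all edges $e$ in rows avoiding $U$.

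Use this common value to define $\tilde{\mathbb E}$ on the characters of $A^K$ supported on fewer than $g$ nodes, and set $\tilde{\mathbb E}$ to zero on the other characters. By linearity, $\tilde{\mathbb E}f=\mathbb E_ef$ for all $f$ and $e$ as above. This gives $\tilde{\mathbb E}1=1$ and, term by term, $\tilde{\mathbb E}\Phi_0=0$.

For characters $\chi,\chi'$ each supported on fewer than $D$ nodes, put $M_{\chi\chi'}=\tilde{\mathbb E}[\chi\chi']$. Since $3(D-1)<g$, the entries among any three such characters can be computed with the same $\mathbb E_e$. On an affine space, a character is either constant or has mean zero. Hence $M_{\chi\chi'}\ne0$ defines an equivalence relation, and $M_{\chi\chi'}=M_{\chi\chi_0}M_{\chi'\chi_0}$ within the class of any $\chi_0$. So $M$ is positive semidefinite. □

### 6.3 THE SEPARATION

Let $n$ be a power of two and let $m=8n$. Identify $A$ with $\{0,\dots,7\}$, and write each label as $c=8p+\varepsilon$ with $0\le p<n$.

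Replace each grid edge $\nu\nu'$ by parallel *wires*, one for each pair of labels $(c,c')$ whose hidden values conflict on that edge. Since $g$ is even, there are $g^2/4\le k$ disjoint square faces that cover all grid nodes. Mark these faces.

At a node $\nu$, list its $\delta\le4m^2$ wires clockwise, beginning just after its marked face. Replace $\nu$ by a register of length $m\delta$, with its base paths facing the marked face. If wire $j\in\{0,\dots,\delta-1\}$ names the label $c\in\{0,\dots,m-1\}$ at $\nu$, attach it to port $jm+c$. The port numbers increase with $j$, so the drawing is plane.

Color the grid nodes black and white so that neighbors differ, and complement every variable of each white register. This changes no edge sign. A wire with black end $o$ and white end $o'$ contributes the attractive term $(1-o)o'$. This term is 1 exactly when the two port triangles claim the labels named by the wire, and in that case we call the wire a fault.

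Let $\Phi$ be the sum of all register and wire energies. All its repulsive edges lie on marked faces, so it is a valid energy on a graph in $\mathcal B_k$. There are $O(Km^3)$ triangles. For fixed $k$ and large $n$, it follows that

$$n\le N\le n^6,\qquad\max\Phi=O(n^7).$$

Let $x(p,\varepsilon)$ be the configuration in which each register $\nu$ is in the canonical state of $8p_\nu+\varepsilon_\nu$. Exactly one wire is a fault for each conflict, so

$$\Phi(x(p,\varepsilon))=\Phi_0(\varepsilon). \tag{10}$$

**Theorem 9.** *There is an absolute constant $c_0>0$ such that, for every fixed $k\ge121$ and all sufficiently large $n$, the model above has $\min\Phi=1$ and satisfies:*

*(i) $\mathrm{Las}_r(\Phi)\le O(n^{-1/8})$ for every $r\le c_0\sqrt k\,\log N/\log k$;*

*(ii) $\mathrm{SA}_r(\Phi)=1$ for some $r=O(k\log N)$.*

*Proof.* We first prove (i). Implied constants in this part may depend on $k$. Suppose that $\Phi-\lambda=\|q\|^2$, where $\lambda\ge0$ and $q$ has degree at most $r$.

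The canonical value of each variable in register $\nu$ indicates whether its label lies in some cyclic interval of $\mathbb Z_m$. It is therefore a Boolean function of at most two comparisons $8p_\nu+\varepsilon_\nu\le8j+a$, with $0\le a\le7$. Each such comparison is determined by the entry $Y(p,\varepsilon)_{\nu,j}$. Thus there is a map

$$\xi:\Lambda^{K\times n}\to\{0,1\}^V,$$

each coordinate of which depends on at most two entries, with $\xi(Y(p,\varepsilon))=x(p,\varepsilon)$.

The function $Q=q\circ\xi$ has degree at most $2r$. On *every* array it satisfies $\|Q\|^2\le\max\Phi=O(n^7)$. Since $K\le4k$, $D=\Omega(\sqrt k)$ and $\log N\le6\log n$, we can choose $c_0$ so that $(200K^2)^{2r}\le n^{D/32}$. Since $D\ge8$, we have $7+\frac12-D\le-D/16$. Theorem 6 therefore gives

$$\mathbb E_{p,\varepsilon}\|F_p^{\ge D}(\varepsilon)\|^2=O(n^{-D/32})=O(n^{-1/4}).$$

Fix a $p$ for which the average over $\varepsilon$ obeys this bound. The size of $A^K$ is independent of $n$, so $\|F_p^{\ge D}(\varepsilon)\|=O(n^{-1/8})$ for every $\varepsilon$. By (10), $\|F_p\|^2=\Phi_0-\lambda\le2K$. Hence, uniformly in $\varepsilon$,

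$$\|F_p^{<D}(\varepsilon)\|^2=\Phi_0(\varepsilon)-\lambda+O(n^{-1/8}).$$

Apply the functional of Lemma 8, which does not depend on $n$. We obtain $0\le-\lambda+O(n^{-1/8})$, proving (i).

For (ii), we show that $O(K\log m)$ queries find a fault in any configuration. Apply Lemma 7(c) to the first triangle of every register. Unless a fault is found, we obtain claimed labels $c_\nu$. Their hidden values conflict on some grid edge $\nu\nu'$. Query both ends of the wire for $(c_\nu,c_{\nu'})$. Either this wire is a fault, or one of its port triangles, say the one at $\nu$, does not claim the corresponding label.

Whether a triangle claims $c_\nu$ depends on one variable. Binary search along the register therefore finds consecutive triangles $T,T'$ such that $T$ claims $c_\nu$ and $T'$ does not. Lemma 7(c) finds a fault, or a label $c'\ne c_\nu$ claimed by $T'$. Some variable shared by $T$ and $T'$ has different canonical values for $c_\nu$ and $c'$. It is wrong for one of the two claims, so Lemma 7(d) finds a fault.

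Let $Z$ count all faults. For each leaf $\tau$ of this decision tree, let $\mathbb 1_\tau$ indicate that $\tau$ is reached, and let $Z_\tau$ count all faults other than the one found there. Then

$$\Phi-1=(\Phi-Z)+\sum_\tau\mathbb 1_\tau Z_\tau .$$

Each fault depends on at most three variables. By Lemma 7(b), the right side is therefore a sum of nonnegative functions of $O(K\log m)$ variables each. So $\mathrm{SA}_r(\Phi)\ge1$ for some $r=O(k\log N)$. By (10), $\min\Phi\le1$, which completes the proof. □

Level $\Theta(\log N)$ of either hierarchy has size $N^{\Theta(\log N)}$, whereas Theorem 2 solves the same models with an LP of polynomial size. Lemma 1 also gives the following.

**Corollary 10.** *There is a planar graph $H$ such that no fixed level of the Lasserre or Sherali–Adams hierarchy is tight for all valid energies on planar signed graphs with no odd-$H$ signed minor.*

For a graph $J$ with vertex weights $\omega$, level $r$ of Lasserre for stable sets gives the least $\beta$ such that $\beta-\omega\cdot z$ agrees, on incidence vectors of stable sets, with a sum of squares of polynomials of degree at most $r$. The *Lasserre rank* of $J$ is the least level that is exact for all weights.

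**Corollary 11.** *The graphs $J$ with odd-$J\in\mathcal B_{121}$ form an odd-minor-closed class that excludes a planar graph. Their stable set polytopes have linear extended formulations of polynomial size, but infinitely many have Lasserre rank $\Omega(\log|V(J)|)$.*

*Proof.* The first statement is Lemma 1. In a tight LP for odd-$J$, impose $\mu_v+\mu_w-\mu_{vw}=0$ on every edge. As in §4.1, this is equivalent to adding large valid penalties $x_vx_w$. The projection to the coordinates $\mu_v$ is therefore the stable set polytope.

For the rank, take the model of Theorem 9 with $k=121$. Subdivide each attractive edge once and each repulsive edge twice. The resulting graph $J$ has $O(N)$ vertices, and odd-$J\in\mathcal B_{121}$.

Extend any configuration $x$ to a stable set $\sigma(x)$ as follows. On an attractive edge $vw$, give the new vertex the value $(1-x_v)(1-x_w)$. On a repulsive edge, give the new neighbors of $v$ and $w$ the values $1-x_v$ and $x_v(1-x_w)$ respectively.

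Give each new vertex on $vw$ the weight $2|W_{vw}|$, so that $\sigma(x)$ is a heaviest extension of $x$. Up to terms affine in $x$, the new vertices on $vw$ contribute $-W_{vw}\mathbb 1[x_v\ne x_w]$. We can thus weight the original vertices so that $\omega\cdot\sigma(x)=\text{const}-\Phi(x)$. Since $\sigma$ has degree 2, exactness at level $r$ implies $\mathrm{Las}_{2r}(\Phi)=1$. Now apply Theorem 9(i). □

## 7 DISCUSSION, FUTURE WORK

For unsigned minor-closed classes, three conditions coincide: forbidding a planar graph, tightness of a fixed level, and existence of a small tight LP. With signs, the first and third together do not imply the second, even for sums of squares. In particular, the forbidden signed minors for LP+$\mathcal L_r$ include a member of $\mathcal B_{121}$ for every $r$. So at every level there is an obstruction whose frustration is confined to a fixed number of faces.

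We have not characterized the signed classes on which a fixed Lasserre level is tight, and three questions remain.

(a) We did not optimize the constant 121. Is a fixed Lasserre level tight on $\mathcal B_1$?

(b) Our registers use many frustrated faces along each marked face. Is a fixed level tight on a fixed surface when the number of frustrated faces is itself bounded?

(c) Theorem 9(ii) concerns only our examples. Are polylogarithmically many levels tight, for all valid energies, whenever a planar signed minor is forbidden?
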